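# Policy Dual Averaging without Coverage: Global Convergence in Convex Control with Lipschitz Critics and On-Policy Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-accelerated Policy Dual Averaging (AA-PDA) trains its networks on its own trajectories, but its convergence theory needs them to be accurate at every state. The usual substitute, a coverage coefficient, can be infinite or exponential in the dimension. We show that neither is needed in convex control, where the expected cost is convex in the action process. We consider box-constrained problems with bounded cost range and sensitivity, and run AA-PDA with an entropic prox-function, geometric weights, Lipschitz critics of bounded range, and a randomized actor with an entropy floor. The last iterate approaches the global optimum at rate $O(1/k)$, up to a regularization bias and the actor and critic errors *on the learner's own trajectories*. All coefficients are polynomial in the horizon, the action dimension, the inverse temperature and the regularity constants. For nonexpansive linear systems with isotropic Gaussian noise and convex Lipschitz costs, this gives a polynomial sample complexity for least squares, provided the critic class and the actor are accurate on-policy. We also show that under worst-case on-policy errors, polynomial weights can need exponentially many iterations, and the original weight and noise schedules can stall forever.

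## 1 Introduction

Policy optimization methods collect trajectories with the current policy, fit a critic to them, and update an actor. Their global convergence guarantees ask for more than this procedure controls. Some analyses bound the errors at every state (Ju and Lan, 2022). Others transfer errors to the distribution of an optimal policy through a density ratio, called a coverage or distribution mismatch coefficient (Kakade and Langford, 2002; Agarwal et al., 2021). In continuous spaces, this ratio can be exponentially large even for a linear system with a linear cost.

The gap is explicit in AA-PDA, introduced by Gao, Ju, Lan and Tong (2026). Their method trains an actor to solve the action subproblem of Policy Dual Averaging (PDA). It performs well with on-policy data, while its analysis assumes statewise accuracy of both networks. Its global guarantee also needs critics that are convex in the action. True action-value functions can lack this property even in convex control, because the feedback policy is nonlinear. Gao et al. leave two questions open. Can the accuracy requirement be restricted to states related to the start state? What does a small advantage function imply about a policy?

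In general Markov decision processes (MDPs), on-policy accuracy cannot give efficient global convergence, since a good region may never be visited. We show that it does in convex control, a class that includes linear systems with convex costs and basic inventory and queueing models. The analysis compares the current policy with a control that moves each of its actions slightly toward the optimal action process. Convexity makes this control better. A fixed prox-center keeps the policy smooth enough that the comparison can be made on its own trajectories.

The paper makes three contributions, under the assumptions of Section 5. **1) An On-Policy Optimality Certificate:** For a Gibbs policy with a Lipschitz score, the on-policy norm of the regularized advantage bounds first-order stationarity in the space of action processes, up to a temperature term. In convex control, it therefore bounds the global optimality gap. **2) Convergence without Coverage:** In convex control, entropic AA-PDA with geometric weights has a global last-iterate guarantee whose errors are all measured on-policy. The critics need not be convex, and there is no exploration bonus or reset distribution. **3) Lower Bounds:** On a one-step problem with $m$ action coordinates and worst-case critics, entropic PDA needs exponentially large weights, and its error tolerance has exact order $1/m$.

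## 2 Related Work

**Policy Optimization with Function Approximation.** Global guarantees for general parameterizations typically use coverage coefficients (Agarwal et al., 2021; Alfano et al., 2023). This remains true of recent work on offline parametric actors (Li et al., 2026) and replay-based PDA (Peng et al., 2026). Exploration bonuses remove coverage under linear structure (Agarwal et al., 2020; Lin et al., 2026). Our update is known: with an exact actor, it is entropy-regularized natural policy gradient (Cen et al., 2022), whose dual averaging form appears in Vieillard et al. (2020). The contribution is its analysis under on-policy errors.

**Convex Structure and Local Exploration.** Gradient domination is known for particular finite-dimensional policy classes, including linear controllers and base-stock policies (Fazel et al., 2018; Bhandari and Russo, 2024; Chen et al., 2024). Sun and Fazel (2021) derive it from convex reparameterizations, and Reisinger et al. (2023) analyze an exact gradient method for continuous-time feedback controls. We allow nonparametric policies and critics that may be wrong away from the data. Dann et al. (2022) showed that local exploration succeeds when each suboptimal policy covers a better one. Our proof constructs such a comparison for convex control.

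The interpolation we use follows the idea of displacement convexity (McCann, 1997; Otto and Villani, 2000). The temperature term is analogous to that in simulated annealing (Kalai and Vempala, 2006). Hiding errors by concentration of measure, as in our lower bounds, is familiar from Singer and Vondrák (2015).

## 3 Preliminaries

We consider a discounted MDP with states in $\mathbb S\subseteq\mathbb R^n$, actions in $\mathcal A=[-1,1]^m$, cost $c$, and dynamics
$$s_{t+1}=f(s_t,a_t,w_t),\qquad s_0\sim\rho .$$
The disturbances $w_t$ are i.i.d. and independent of $s_0$. They may be degenerate, and $\rho$ may be a point mass. The horizon is $H=1/(1-\gamma)$, vector norms are Euclidean, and all functions are measurable. To make expectations finite, we assume there are a $\rho$-integrable $W\ge1$ and $\gamma'<1$ with $|c(s,a)|\le W(s)$ and $\gamma\,\mathbb EW(f(s,a,w))\le\gamma'W(s)$.

A *control* is an $\mathcal A$-valued process $u$ such that $u_t$ is a function of $s_0,w_0,\dots,w_{t-1}$ and an independent random seed. If $x_t$ are the resulting states, its cost is
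$$J(u)=\mathbb E\sum_{t\ge0}\gamma^tc(x_t,u_t),\qquad J^*=\inf_uJ(u).$$
The problem is *convex* if
$$J((1-\theta)u+\theta u')\le(1-\theta)J(u)+\theta J(u')$$
for all $\theta\in[0,1]$ and all controls with the same initial state and disturbances. Appendix A gives examples.

A policy $\pi(\cdot\mid s)$ is a density on $\mathcal A$. It generates a control, whose cost we write as $J(\pi)$. Its normalized discounted state and state-action visitation measures from $\rho$ are $\kappa^\pi$ and $\nu^\pi$.

### 3.1 Policy Dual Averaging

Given critics $\tilde Q_t$, weights $\beta_t>0$ and parameters $\lambda_k>0$, entropic PDA sets
$$\pi_{k+1}(\cdot\mid s)=\arg\min_p\ \sum_{t=0}^k\beta_t\langle\tilde Q_t(s,\cdot),p\rangle+\lambda_k\,\mathrm{KL}(p\,\|\,\pi_0).\tag{1}$$
We use the prox-center
$$\pi_0(a)=\prod_{i=1}^m\cos^2(\omega a_i),$$
where $\omega=1.57\ldots$ is the first positive zero of the cosine. This is a probability density that vanishes on the boundary of $\mathcal A$.

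Fix a temperature $\tau>0$. Throughout, value functions include the regularizer:
$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\big(c(s_t,a_t)+\tau\,\mathrm{KL}(\pi(\cdot\mid s_t)\|\pi_0)\big)\,\Big|\,s_0=s\Big],$$
$$Q^\pi(s,a)=c(s,a)+\gamma\,\mathbb EV^\pi(f(s,a,w)),\qquad J_\tau(\pi)=\mathbb E_{s\sim\rho}V^\pi(s).$$
A score $g(s,a)$ defines the Gibbs policy $\pi_g\propto\pi_0e^{-g/\tau}$. For $\pi=\pi_g$, put $\ell^\pi=\log(\pi/\pi_0)$. The regularized advantage and its on-policy norm are
$$\psi^\pi=Q^\pi+\tau\ell^\pi-V^\pi,\qquad \mathcal G(\pi)=\|\psi^\pi\|_{L^2(\nu^\pi)}.$$

## 4 Actor-Accelerated PDA with Geometric Weights

Choose $\beta_t=\alpha(1-\alpha)^{-t-1}$ and $\lambda_k=\tau(1-\alpha)^{-k-1}$ in (1). After normalization, the accumulated critic becomes a moving average.

> **Algorithm 1: Entropic AA-PDA with geometric weights**
>
> **Input:** temperature $\tau$, averaging rate $\alpha$, and $g_0=0$.
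>
> **For** $k=0,1,\dots$:
>
> 1. Train an actor $\hat\pi_k$ to approximate
> $$\pi_k(\cdot\mid s)=\arg\min_p\ \langle g_k(s,\cdot),p\rangle+\tau\,\mathrm{KL}(p\|\pi_0).$$
> 2. Run $\hat\pi_k$ from $\rho$ and fit a critic $\tilde Q_k\approx Q^{\hat\pi_k}$.
> 3. Set $g_{k+1}=(1-\alpha)g_k+\alpha\tilde Q_k$.

Only the actor is executed. Adding a function of the state to a critic does not change the policies $\pi_k=\pi_{g_k}$, so advantage estimates may be used instead.

The score $g_k$ is a convex combination of zero and past critics. Hence its Lipschitz constant does not grow with $k$, however irregular the actors are. This is how the analysis uses the fixed prox-center.

## 5 Convergence and Error Analysis

**Assumption 1 (Regularity).** There are constants $B>0$ and $D\ge2\sqrt m$ with the following properties.

1. **Cost range:** The expected costs of any two controls started at the same state differ by at most $B/2$.
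2. **Sensitivity:** For any controls $u,u'$ and $\theta\in[0,1]$, the states $s_t$ driven by $u$ and $x_t$ driven by $(1-\theta)u+\theta u'$ satisfy
$$(1-\gamma)\,\mathbb E\sum_t\gamma^t\|x_t-s_t\|^2\le\theta^2D^2 .$$

Let $\mathcal C$ be the set of functions $g$ that are $M$-Lipschitz in each of $s$ and $a$ and satisfy $|g(s,a)-g(s,a')|\le B$ for all $s,a,a'$. Define
$$\mathcal K=8m+\frac{2DM}{\tau},\qquad \Lambda=3m\Big(1+\log\Big(1+\frac{M}{\tau\sqrt m}\Big)\Big).$$
We always take $\tau$ small enough that $\tau H\Lambda\le B/2$.

**Assumption 2 (On-Policy Evaluation Error).** For every $k$, we have $\tilde Q_k\in\mathcal C$ and
$$\mathbb E\Big[\mathbb E_{s\sim\kappa^{\hat\pi_k}}\operatorname{Var}_{a\sim\hat\pi_k(\cdot\mid s)}\big(\tilde Q_k(s,a)-Q^{\hat\pi_k}(s,a)\big)\Big]\le\varsigma^2 .$$

**Assumption 3 (On-Policy Optimality Gap).** For every $k$, the actor has the entropy floor $\sup_s\mathrm{KL}(\hat\pi_k(\cdot\mid s)\|\pi_0)\le\Lambda$, and
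$$\mathbb E\Big[\mathbb E_{s\sim\kappa^{\hat\pi_k}}\ \tau\,\mathrm{KL}\big(\hat\pi_k(\cdot\mid s)\,\|\,\pi_k(\cdot\mid s)\big)\Big]\le\epsilon .$$

The outer expectations are over training. We combine the two errors as
$$\bar\varsigma=\varsigma+6HB\sqrt{\epsilon/\tau}.$$

**Discussion on Assumptions.** The quantity in Assumption 2 is at most the critic's mean squared error on its own training distribution. The integrand in Assumption 3 is exactly the actor's objective gap in Step 1. Neither assumption mentions an optimal policy. Away from the data, we require only the structural conditions: membership in $\mathcal C$ and the entropy floor. The exact policies $\pi_k$ satisfy the floor by Lemma 1. Section 6 gives a class of systems in which $\mathcal C$ contains the true action-value function of every such actor.

### 5.1 An On-Policy Optimality Certificate

Run $\pi$ to obtain the actions $a_t$. A *target* is an $\mathcal A$-valued process $u$ such that $u_t$ depends only on $s_0$, earlier disturbances, earlier actions of $\pi$, and an independent seed. Define
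$$\mathcal S(\pi)=\sup_u\ \limsup_{\theta\downarrow0}\ \frac{J(\pi)-J((1-\theta)a+\theta u)}{\theta}.$$
This is a Frank–Wolfe gap in the space of action processes. The perturbed control reuses the original actions $a_t$, so the feedback law does not react to the perturbation.

**Theorem 1.** *Under Assumption 1, every policy $\pi=\pi_g$ with $g\in\mathcal C$ satisfies*
$$\mathcal S(\pi)\le H\big(3m\tau+\mathcal K\,\mathcal G(\pi)\big).$$
*If the problem is convex, then*
$$J(\pi)-J^*\le H\big(3m\tau+\mathcal K\,\mathcal G(\pi)\big).\tag{2}$$

The proof is in Appendix B.2. Inequality (2) is a gradient domination bound with $\mathcal K$ in place of a density ratio. It compares $\pi$ with all history-dependent controls, although $\mathcal G(\pi)$ depends only on trajectories of $\pi$. It holds regardless of how $g$ was obtained.

### 5.2 Convergence for Convex Problems

**Theorem 2.** *Suppose Assumptions 1–3 hold and the problem is convex. Run Algorithm 1 with $\alpha=\tau/(8B\sqrt H)$. Then for every $k\ge1$,*
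$$\mathbb EJ(\hat\pi_k)-J^*\ \le\ \frac{64BH^{3/2}\mathcal K^2}{k}+2\tau H\Lambda+5H\mathcal K\,\bar\varsigma .$$

The proof is in Appendix B.3. The three terms are the optimization error, the regularization bias and the on-policy error floor. The bound concerns the unregularized cost of the last actor, and persistent errors do not accumulate in it.

To reach accuracy $\Delta$, take $\tau$ of order $\Delta/(mH)$, up to a logarithm. The required $k$, $1/\varsigma$ and $1/\epsilon$ are then polynomial in $m,H,B,D,M$ and $1/\Delta$. The state dimension does not appear separately.

### 5.3 Convergence for Non-Convex Problems

Without convexity, the same method reaches approximate stationarity in the space of action processes.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $\alpha=\tau/(8B\sqrt H)$. If $\bar k$ is drawn independently and uniformly from $\{0,\dots,k-1\}$, then*
$$\mathbb E\,\mathcal S(\pi_{\bar k})\le H\Big(3m\tau+\mathcal K\Big(4\bar\varsigma+\frac{6B}{\sqrt k}\Big)\Big).$$

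The proof is in Appendix B.4.

## 6 Implementation by Least Squares

We now implement Step 2 with $N$ independent episodes. Each episode runs the actor for a geometric number of steps to draw $(s,a)\sim\nu^{\hat\pi_k}$. It then continues for $T$ steps, and the truncated regularized return is the label. The critic is the least-squares fit over a finite class $\mathcal F$, which may be a net of a parametric class.

**Corollary 1.** *Let $s_0=0$ and $s_{t+1}=\mathbf As_t+\mathbf Ba_t+w_t$, where $\|\mathbf A\|,\|\mathbf B\|\le1$ and $w_t\sim N(0,\sigma^2I)$ with $0<\sigma\le1$. Let $c$ be jointly convex and $1$-Lipschitz in each argument, with $c(0,0)=0$. Set*
$$D=3\sqrt mH,\qquad B=4\sqrt mH^2,\qquad M=2B/\sigma .$$

*(a) The problem is convex and satisfies Assumption 1. Moreover, $Q^{\hat\pi}\in\mathcal C$ for every measurable actor $\hat\pi$ with the entropy floor.*

*(b) For $\Delta\in(0,1]$, there are a temperature $\tau$ and an integer $P\le\operatorname{poly}(m,H,1/\sigma,1/\Delta)$ with the following property. Suppose that:*

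- *$\mathcal F\subset\mathcal C$ has sup-norm diameter at most $2B$;*
- *at each iteration, some member of $\mathcal F$ is within $1/P$ of $Q^{\hat\pi_k}$ in $L^2(\nu^{\hat\pi_k})$;*
- *Assumption 3 holds with $\epsilon\le1/P$.*

*Then with $\alpha$ as in Theorem 2, $N=\lceil P\log(2|\mathcal F|)\rceil$ and a suitable $T=O(H\log(2nmHN))$, we have*
$$\mathbb EJ(\hat\pi_P)-J^*\le\Delta .$$

The proof is in Appendix B.5. The algorithm does not use $\mathbf A$ or $\mathbf B$, and every episode starts at the same state. The state dimension enters only through $\log|\mathcal F|$ and the logarithm in $T$. This family contains problems with exponentially poor coverage (Appendix A.2).

## 7 Lower Bounds

Consider the one-step problem with $\gamma=0$, a single state, and
$$c(a)=1-\bar a,\qquad \bar a=\frac1m\sum_{i=1}^ma_i,\qquad J^*=0 .$$
Here we may take $B=4$, $D=2\sqrt m$ and $M=3/\sqrt m$. With $\tau$ a small constant multiple of $1/m$, we have $\mathcal K=O(m)$. For exact actors, Theorem 2 then gives a gap below $1/4$ after $O(m^2)$ iterations whenever $\varsigma\le c_0/m$, where $c_0>0$ is an absolute constant.

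**Theorem 4.** *In each case below, the actors are exact, and there are convex critics in $\mathcal C$ with on-policy mean squared error at most $\varsigma^2$ at every iteration for which the stated bound holds.*

*(a) Let $\varsigma\in(0,1)$. For any fixed positive sequences $\beta_t,\lambda_t$ in (1) and all $k\ge1$,*
$$J(\pi_k)\ge\frac34-\Big(2+\log_2\frac{\beta_0+\dots+\beta_{k-1}}{\beta_0}\Big)\sqrt{\frac{2\log(8/\varsigma^2)}m}.$$

*(b) Let $m\ge32$ and $\varsigma=23/m$. For any positive sequences $\beta_t,\lambda_t$ in (1), we have $J(\pi_k)\ge1/4$ for all $k$.*

*(c) Let $\varsigma\in(0,1)$. Consider the Euclidean update with $a^{(0)}=0$, any $\lambda_k>0$, and*
$$a^{(k+1)}=\arg\min_{a\in\mathcal A}\ \sum_{t\le k}(t+1)\tilde Q_t(a)+\frac{\lambda_k}2\|a\|^2 .$$
*At iteration $k$, execute $a^{(k)}$ plus isotropic Gaussian noise of standard deviation $\sigma_0(k+1)^{-0.3}$, clipped to $\mathcal A$. Then for all $k$,*
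$$c(a^{(k)})\ge1-6\sigma_0\sqrt{\frac{2\log(16/\varsigma^2)}m}.$$

The proof is in Appendix B.6. By part (a), polynomial weights need $\exp(\Omega(\sqrt{m/\log m}))$ iterations when $\varsigma$ is any fixed inverse polynomial in $m$. This includes unregularized natural policy gradient with a constant step. Part (b) shows that the tolerance $1/m$ has the best possible order for (1) on this problem. Part (c) uses the weight and noise schedules of Gao et al. (2026). These are worst-case statements about what on-policy accuracy can guarantee, and trained networks may extrapolate more favorably.

## 8 Limitations

First, Assumption 3 asks the actor to approximate a possibly multimodal Gibbs distribution at the states it visits. We do not bound the computation this requires. Second, Theorems 1–3 allow degenerate disturbances, but we prove that exact critics lie in $\mathcal C$ only in the setting of Corollary 1. Elsewhere, the existence of accurate Lipschitz critics is an assumption. Third, Step 3 is exact, so we do not analyze compressing the average into a fixed-size network. Finally, the polynomial exponents are not optimized, and for non-convex problems we obtain only stationarity.

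## 9 Conclusion

In convex control with bounded range and sensitivity, entropic AA-PDA with Lipschitz critics needs accuracy only on its own trajectories to approach the global optimum. The fixed prox-center keeps the policy smooth, which makes its on-policy advantage an optimality certificate. Geometric weights discard errors made in regions that had not yet been visited, and polynomial weights can do so too slowly.

## Appendix A: Further Discussion on Assumptions

### A.1 Examples of Convex Problems

If $f(\cdot,\cdot,w)$ is affine for each $w$, every state is affine in the action sequence. The problem is then convex whenever $c$ is jointly convex.

Nonlinear dynamics are also possible. Suppose $c$ and each coordinate of $f(\cdot,\cdot,w)$ are jointly convex and nondecreasing in the state. By induction, each state coordinate is convex in the action sequence, and so is the cost. The queueing recursion $s_{t+1}=(s_t+w_t-\mathbf Ba_t)_+$ is an example.

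Assumption 1 holds if $f$ and $c$ are $1$-Lipschitz in each of $s$ and $a$. Since $\mathcal A$ has diameter $2\sqrt m$, we have $\|x_t-s_t\|\le2\sqrt m\,t\theta$. Also,
$$(1-\gamma)\sum_t\gamma^tt^2\le2H^2,\qquad\sum_t\gamma^t(t+1)=H^2 .$$
Thus $D=3\sqrt mH$ and $B=4\sqrt mH^2$ are valid, and the range bound holds on every sample path.

### A.2 Size of the Coverage Coefficient

In Corollary 1, take $n=m$, $\mathbf A=0$, $\mathbf B=I$, $\sigma=1$, $\gamma\ge1/2$ and $c=-\sqrt m\,\bar a$. The optimal action is the all-ones vector. After the first step, the optimal policy is in the half-space $\{\frac1m\sum_is_i\ge1/2\}$ with probability at least $1/2$. Under $\pi_0$, the coordinate mean is centered and sub-Gaussian with variance proxy $2/m$, so this probability is at most $e^{-m/16}$. The density ratio of $\kappa^{\pi^*}$ to $\kappa^{\pi_0}$ therefore reaches $e^{m/16}/2$. Its ratio to $\rho$ is infinite.

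## Appendix B: Proof of Theorems

### B.1 Lemmas

Write $\mathsf h(p,q)=\|\sqrt p-\sqrt q\|_2$. We use the standard inequalities $\mathrm{TV}\le\mathsf h$, $\mathsf h^2\le\mathrm{KL}$ and $2\,\mathrm{TV}^2\le\mathrm{KL}$. The triangle inequality in $L^2$ gives
$$\big|\,\|\phi\|_{L^2(p)}-\|\phi\|_{L^2(q)}\big|\le\|\phi\|_\infty\,\mathsf h(p,q).\tag{3}$$

**Lemma 1.** *Let $g,g':\mathcal A\to\mathbb R$ be $M$-Lipschitz, with Gibbs densities $p,p'$. Fix $b\in\mathcal A$ and $\theta\in(0,1)$, and put $r=-\log(1-\theta)$. Let $p^\theta$ be the density of $(1-\theta)a+\theta b$ for $a\sim p$. Then:*

1. $\mathrm{KL}(p\|\pi_0)\le\Lambda$;
2. $\mathrm{KL}(p^\theta\|\pi_0)\le\mathrm{KL}(p\|\pi_0)+3mr$;
3. $\mathsf h(p,p')\le\|g-g'\|_\infty/(2\tau)$;
4. $\mathsf h(p^\theta,p)\le r(4m+\sqrt mM/\tau)$.

*Proof.* The function $\cos(\omega x)$ is concave and nonnegative on $[-1,1]$. Hence
$$\pi_0(\zeta y+(1-\zeta)y')\ge\zeta^{2m}\pi_0(y)\qquad(y,y'\in\mathcal A,\ 0\le\zeta\le1).\tag{4}$$

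For part 1, let $Z=\int\pi_0e^{-g/\tau}$ and fix $a\in\mathcal A$. Restricting the integral to $(1-\zeta)a+\zeta\mathcal A$ and using (4) gives
$$Z\ge\zeta^{3m}\exp\big(-g(a)/\tau-2\zeta\sqrt mM/\tau\big).$$
With $\zeta=(1+M/(\tau\sqrt m))^{-1}$, this yields $\log(p/\pi_0)\le3m\log(1/\zeta)+2m\le\Lambda$.

For part 2, put $y=(1-\theta)a+\theta b$. Then $p^\theta(y)=e^{mr}p(a)$, and $\pi_0(y)\ge e^{-2mr}\pi_0(a)$ by (4). Take logarithms and expectations.

For part 3, let $p_\zeta$ be the Gibbs density of $(1-\zeta)g+\zeta g'$. We have
$$\|\partial_\zeta\sqrt{p_\zeta}\|_2=\frac{\operatorname{Var}_{p_\zeta}(g'-g)^{1/2}}{2\tau}.$$
Integrate over $\zeta\in[0,1]$.

For part 4, write $h=\sqrt p=h_0\varphi$ with $h_0=\sqrt{\pi_0}$. Then $\|\nabla\varphi\|\le M\varphi/(2\tau)$ almost everywhere. The function $h_0$ vanishes on the boundary, and its Laplacian is $-m\omega^2h_0$. Integration by parts gives
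$$\int\|\nabla h\|^2=\int h_0^2\|\nabla\varphi\|^2+\int\langle\nabla h_0,\nabla(h_0\varphi^2)\rangle\le\frac{M^2}{4\tau^2}+m\omega^2 .$$
Extended by zero, $h$ is a compactly supported Lipschitz function on $\mathbb R^m$. The maps
$$(U_rh)(y)=e^{mr/2}h(b+e^r(y-b))$$
form a unitary group on $L^2(\mathbb R^m)$, and $U_rh=\sqrt{p^\theta}$. The derivative of $r\mapsto U_rh$ has constant norm
$$\Big\|\frac m2h+\langle a-b,\nabla h\rangle\Big\|_2\le\frac m2+2\sqrt m\Big(\omega\sqrt m+\frac M{2\tau}\Big)\le4m+\frac{\sqrt mM}\tau .$$
Integrating in $r$ proves the claim. ∎

Call a policy *regular* if it has the entropy floor of Assumption 3. For a regular policy, $V^\pi(s)$ and $Q^\pi(s,a)$ each equal the cost of a control started at $s$, plus a number in $[0,B/2]$. Thus $Q^\pi(s,\cdot)$ has range at most $B$.

If $g\in\mathcal C$, then $\pi=\pi_g$ is regular. The function $\psi^\pi(s,\cdot)$ has mean zero under $\pi$ and differs from $Q^\pi(s,\cdot)-g(s,\cdot)$ by a constant. Consequently,
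$$|\psi^\pi|\le2B,\qquad v(s):=\operatorname{Var}_{\pi(\cdot\mid s)}\psi^\pi\le B^2,\qquad\mathcal G(\pi)^2=\mathbb E_{\kappa^\pi}v .$$

**Lemma 2.** *Let $\pi=\pi_g$ with $g\in\mathcal C$. For any control $u$ with states $x_t$,*
$$\mathbb E\sum_t\gamma^t\psi^\pi(x_t,u_t)=J(u)+\tau\,\mathbb E\sum_t\gamma^t\ell^\pi(x_t,u_t)-J_\tau(\pi).\tag{5}$$
*For a regular policy $\pi'$, define the statewise quantity $b_{\pi'}=\langle\psi^\pi,\pi'\rangle+\tau\,\mathrm{KL}(\pi'\|\pi)$. Then*
$$V^{\pi'}(s)-V^\pi(s)=\mathbb E_{\pi'}\Big[\sum_t\gamma^tb_{\pi'}(s_t)\,\Big|\,s_0=s\Big].\tag{6}$$
*For any two policies $\mu,\mu'$,*
$$\mathsf h^2(\kappa^\mu,\kappa^{\mu'})\le\mathsf h^2(\nu^\mu,\nu^{\mu'})\le H\,\mathbb E_{\kappa^\mu}\mathrm{KL}(\mu\|\mu').\tag{7}$$

*Proof.* Substitute the definition of $\psi^\pi$ and telescope the value terms. The growth condition makes the terminal term vanish, which proves (5). Identity (6) follows in the same way, since $\langle\ell^\pi,\pi'\rangle+\mathrm{KL}(\pi'\|\pi)=\mathrm{KL}(\pi'\|\pi_0)$.

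By the chain rule and data processing, the KL divergence between the two laws of $(s_t,a_t)$ is at most $\sum_{j\le t}\mathbb E_\mu\mathrm{KL}(\mu(\cdot\mid s_j)\|\mu'(\cdot\mid s_j))$. Average with weights $(1-\gamma)\gamma^t$ and use joint convexity to obtain (7). ∎

**Lemma 3 (Descent).** *Let $g,\tilde Q\in\mathcal C$, $\eta=1/(8B\sqrt H)$ and $\alpha=\tau\eta$. Put $\pi=\pi_g$, $\pi^+=\pi_{(1-\alpha)g+\alpha\tilde Q}$ and $\mathcal E^2=\mathbb E_{\kappa^\pi}\operatorname{Var}_\pi(\tilde Q-Q^\pi)$. Then*
$$J_\tau(\pi^+)-J_\tau(\pi)\le-\frac{\eta H}8\big(\mathcal G(\pi)^2-16\mathcal E^2\big).$$

*Proof.* Fix a state. Write $\psi=\psi^\pi$, $\delta=\tilde Q-Q^\pi$, $d=\tilde Q-g$ and $e=\operatorname{Var}_\pi\delta\le B^2$. Then $d-\psi-\delta$ is constant in the action.

For $0\le\zeta\le\eta$, let $p_\zeta\propto\pi\exp(-\zeta d)$, so that $p_\eta=\pi^+$. Since $d$ has range at most $2B$ and $\exp(2B\eta)<4/3$, the ratio $p_\zeta/\pi$ lies in $[3/4,4/3]$. Variances under the two densities are within the same factors.

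Let $\phi(\zeta)=\langle\psi,p_\zeta\rangle+\tau\,\mathrm{KL}(p_\zeta\|\pi)$, so $\phi(0)=0$. We have $\tau\zeta\le\alpha\le1/2$ and
$$2\operatorname{Cov}(\psi,d)=\operatorname{Var}\psi+\operatorname{Var}d-\operatorname{Var}\delta .$$
Therefore
$$\phi'(\zeta)=-\operatorname{Cov}_{p_\zeta}(\psi,d)+\tau\zeta\operatorname{Var}_{p_\zeta}d\le-\tfrac12\operatorname{Var}_{p_\zeta}\psi+\tfrac12\operatorname{Var}_{p_\zeta}\delta .$$
Integrating and applying (6), with $\kappa^+=\kappa^{\pi^+}$, gives
$$J_\tau(\pi^+)-J_\tau(\pi)\le\frac{\eta H}2\,\mathbb E_{\kappa^+}\Big[-\frac34v+\frac43e\Big].\tag{8}$$

It remains to change the state distribution. At each state,
$$\mathrm{KL}(\pi\|\pi^+)=\int_0^\eta(\eta-\zeta)\operatorname{Var}_{p_\zeta}(d)\,d\zeta\le\frac43\eta^2(v+e).$$
Write $\mathcal G=\mathcal G(\pi)$. By (7), the quantity $R=B^2\mathsf h^2(\kappa^\pi,\kappa^+)$ is at most $(\mathcal G^2+\mathcal E^2)/48$. Applying (3) to $\sqrt v$ and $\sqrt e$ yields
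$$\mathbb E_{\kappa^+}v\ge\tfrac12\mathcal G^2-R,\qquad\mathbb E_{\kappa^+}e\le2\mathcal E^2+2R .$$
The expectation in (8) is thus at most
$$-\tfrac38\mathcal G^2+\tfrac83\mathcal E^2+\tfrac{41}{12}R\le-\tfrac14\mathcal G^2+4\mathcal E^2 .\qquad∎$$

**Lemma 4 (Actor Error).** *Under Assumptions 1–3, put $\mathcal E_k^2=\mathbb E_{\kappa^{\pi_k}}\operatorname{Var}_{\pi_k}(\tilde Q_k-Q^{\pi_k})$. Then*
$$\mathbb E\,\mathcal E_k^2\le\bar\varsigma^2,\qquad\mathbb EJ(\hat\pi_k)\le\mathbb EJ_\tau(\pi_k)+\bar\varsigma .$$

*Proof.* The set $\mathcal C$ is convex and contains zero, so $g_k\in\mathcal C$. Condition on the training outcome, drop the index $k$, and use hats for quantities belonging to $\hat\pi$. Let
$$\chi(s)=\mathrm{KL}(\hat\pi(\cdot\mid s)\|\pi(\cdot\mid s)),\qquad X^2=\mathbb E_{\hat\kappa}\chi .$$

Since $|\tau\ell^\pi|\le B$, we have $\tau\chi\le\tau\Lambda+B\le3B/2$. Also $\tau\le B/6$, so $\tau\chi\le B\sqrt\chi/2$. Pinsker's inequality gives $|\langle\psi^\pi,\hat\pi\rangle|\le2B\sqrt{\chi/2}$. Hence $|b_{\hat\pi}|\le2B\sqrt\chi$. By (6),
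$$J(\hat\pi)\le J_\tau(\hat\pi)\le J_\tau(\pi)+2HBX .$$

Identity (6) also gives
$$(\hat Q-Q^\pi)(s,a)=\sum_{j\ge1}\gamma^j\,\mathbb E_{\hat\pi}[b_{\hat\pi}(s_j)\mid s_0=s,a_0=a].$$
When $(s_0,a_0)\sim\hat\nu$, we have $\gamma^j\operatorname{Law}(s_j)\le\hat\kappa$. Jensen's and Minkowski's inequalities therefore imply
$$\|\hat Q-Q^\pi\|_{L^2(\hat\nu)}\le\sum_{j\ge1}\gamma^{j/2}\cdot2BX\le4HBX .$$

Let $\delta$ be $\tilde Q-Q^\pi$ minus its statewise mean under $\hat\pi$. Then $|\delta|\le2B$. By (3) and (7),
$$\mathcal E\le\|\delta\|_{L^2(\nu^\pi)}\le\|\delta\|_{L^2(\hat\nu)}+2B\sqrt HX\le\big(\mathbb E_{\hat\kappa}\operatorname{Var}_{\hat\pi}(\tilde Q-\hat Q)\big)^{1/2}+6HBX .$$
Both claims follow from $\mathbb EX^2\le\epsilon/\tau$, using Minkowski's inequality for the first. ∎

### B.2 Proof of Theorem 1

Let $(s_t,a_t)$ be a trajectory of $\pi$ and let $u$ be a target. Put $u_t^\theta=(1-\theta)a_t+\theta u_t$, and let $x_t$ be the states driven by $u^\theta$ with the same disturbances. Set $r=-\log(1-\theta)\ge\theta$.

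Let $\mathcal H_t$ be the history containing $s_0$, the target's seed, and all disturbances and actions before time $t$. It determines $s_t$, $x_t$ and $u_t$. Given $\mathcal H_t$, the action $a_t$ has density $\pi(\cdot\mid s_t)$. Thus $u_t^\theta$ has a conditional density $p_t$ of the form in Lemma 1, with $b=u_t$.

By (5),
$$J(\pi)-J(u^\theta)=\tau\,\mathbb E\sum_t\gamma^t\big[\ell^\pi(x_t,u_t^\theta)-\ell^\pi(s_t,a_t)\big]-\mathbb E\sum_t\gamma^t\psi^\pi(x_t,u_t^\theta).\tag{9}$$

**The entropy term.** Nonnegativity of $\mathrm{KL}(p_t\|\pi(\cdot\mid x_t))$ and part 2 of Lemma 1 give
$$\mathbb E[\ell^\pi(x_t,u_t^\theta)\mid\mathcal H_t]\le\mathrm{KL}(p_t\|\pi_0)\le\mathbb E[\ell^\pi(s_t,a_t)\mid\mathcal H_t]+3mr .$$
The first term of (9) is therefore at most $3m\tau Hr$.

**The advantage term.** Let $\mathsf h_t=\mathsf h(p_t,\pi(\cdot\mid x_t))$. Parts 3 and 4 of Lemma 1 give
$$\mathsf h_t\le r\Big(4m+\frac{\sqrt mM}\tau\Big)+\frac{M\|x_t-s_t\|}{2\tau}.$$
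By the sensitivity bound and $\sqrt m\le D/2$,
$$\Big((1-\gamma)\sum_t\gamma^t\,\mathbb E\mathsf h_t^2\Big)^{1/2}\le\frac{r\mathcal K}2 .\tag{10}$$
The function $\psi^\pi(x_t,\cdot)$ has mean zero under $\pi(\cdot\mid x_t)$. The pointwise inequality
$$|p-q|\le2\sqrt q\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$$
and Cauchy–Schwarz then give
$$\big|\mathbb E[\psi^\pi(x_t,u_t^\theta)\mid\mathcal H_t]\big|\le2\mathsf h_t\sqrt{v(x_t)}+2B\mathsf h_t^2 .$$
Put $\mathcal G_\theta^2=(1-\gamma)\sum_t\gamma^t\mathbb Ev(x_t)$. Summing over $t$ and using (9) and (10), we obtain
$$J(\pi)-J(u^\theta)\le Hr\Big(3m\tau+\mathcal K\mathcal G_\theta+\frac{B\mathcal K^2r}2\Big).\tag{11}$$

**The limit.** We claim that $\mathcal G_\theta\to\mathcal G(\pi)$. Fix $t$ and a measurable $\phi:\mathbb S\to[0,1]$. Let $\phi_j=(P^\pi)^{t-j}\phi$, where $P^\pi$ is the transition operator of $\pi$. For $j<t$,
$$|\mathbb E\phi_{j+1}(x_{j+1})-\mathbb E\phi_j(x_j)|\le\mathbb E\,\mathrm{TV}(p_j,\pi(\cdot\mid x_j))\le\mathbb E\mathsf h_j .$$
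Since $x_0=s_0$, summing gives $|\mathbb E\phi(x_t)-\mathbb E\phi(s_t)|\le\sum_{j<t}\mathbb E\mathsf h_j$. By (10), this tends to zero for every $t$ of positive weight. Take $\phi=v/B^2$ and apply dominated convergence in $t$ to prove the claim.

Divide (11) by $\theta$ and let $\theta\downarrow0$. Since $r/\theta\to1$, this proves the bound on $\mathcal S(\pi)$.

Finally, any control $u$ run with an independent seed is a target. In a convex problem,
$$J(\pi)-J(u^\theta)\ge\theta\big(J(\pi)-J(u)\big).$$
Thus $J(\pi)-J^*\le\mathcal S(\pi)$, which proves (2). ∎

### B.3 Proof of Theorem 2

Lemmas 3 and 4 give
$$\mathbb EJ_\tau(\pi_{k+1})\le\mathbb EJ_\tau(\pi_k)-\frac{\eta H}8\big(\mathbb E\,\mathcal G(\pi_k)^2-16\bar\varsigma^2\big).\tag{12}$$
Let $y_k=\mathbb EJ_\tau(\pi_k)-J^*-2\tau H\Lambda$. Since $J_\tau(\pi_k)\le J(\pi_k)+\tau H\Lambda$ and $3m\le\Lambda$, inequality (2) implies $y_k\le H\mathcal K\,\mathbb E\,\mathcal G(\pi_k)$. By Jensen's inequality,
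$$y_{k+1}\le y_k-q\big((y_k)_+^2-b^2\big),\qquad q=\frac1{64BH^{3/2}\mathcal K^2},\quad b=4H\mathcal K\bar\varsigma .$$

We show that $y_k\le b+1/(qk)$. If $2qb>1$, then $b>B\ge y_k$, and there is nothing to prove.

Otherwise, the map $y\mapsto y-q(y_+^2-b^2)$ is nondecreasing on $(-\infty,b]$ and fixes $b$. So once $y_j\le b$, this remains true. If $z_k=y_k-b>0$, it follows that $z_0,\dots,z_k$ are all positive, and $z_{j+1}\le z_j-qz_j^2$ for $j<k$. Hence $1/z_{j+1}\ge1/z_j+q$, which gives $z_k\le1/(qk)$.

By Lemma 4,
$$\mathbb EJ(\hat\pi_k)-J^*\le\frac1{qk}+b+2\tau H\Lambda+\bar\varsigma .$$
The theorem follows because $H\mathcal K\ge1$. ∎

### B.4 Proof of Theorem 3

Inequality (12) does not use convexity. Sum it and use $J_\tau(\pi_0)-J_\tau(\pi_k)\le J(\pi_0)-J^*\le B/2$. This gives
$$\frac1k\sum_{j<k}\mathbb E\,\mathcal G(\pi_j)^2\le16\bar\varsigma^2+\frac{32B^2}{\sqrt H\,k}.$$
Thus $\mathbb E\,\mathcal G(\pi_{\bar k})\le4\bar\varsigma+6B/\sqrt k$. Apply the first bound of Theorem 1. ∎

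### B.5 Proof of Corollary 1

**Part (a).** Convexity and Assumption 1 follow from Appendix A.1. The growth condition holds with $W(s)=C+\|s\|$ for large $C$.

Let $V^\circ$ be the unregularized value of the zero control. It is $H$-Lipschitz, and $|V^{\hat\pi}-V^\circ|\le B$ for every regular $\hat\pi$. Differentiating the Gaussian density shows that $y\mapsto\mathbb E(V^{\hat\pi}-V^\circ)(y+w)$ is $B/\sigma$-Lipschitz. Hence $Q^{\hat\pi}$ is Lipschitz in each argument with constant $1+\gamma H+B/\sigma\le M$. Its range in the action is at most $B$, so $Q^{\hat\pi}\in\mathcal C$.

**Part (b).** Condition on the current actor. Let $Y$ be a label and let $\bar Y(s,a)$ be its conditional mean. We use Gaussian concentration: an $L$-Lipschitz function of a standard Gaussian vector is, after centering, sub-Gaussian with variance proxy $L^2$.

On the same disturbances, $Y$ differs by at most $B$ from the truncated return of the zero control. The latter is $\sigma H^{3/2}$-Lipschitz in the standardized disturbances. Thus $\xi=Y-\bar Y$ is conditionally sub-Gaussian with variance proxy $O(B^2)$.

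The truncation bias is $\gamma^T\mathbb E[V^{\hat\pi}(s_T)\mid s,a]$. We have $|V^{\hat\pi}(s)|\le B+H\|s\|+H^2\sqrt n$. When $(s,a)\sim\nu^{\hat\pi}$, the $L^2$ norm of $s_T$ is at most $(\sqrt m+\sqrt n)(T+2H)$. A suitable $T=O(H\log(2nmHN))$ therefore makes the mean squared bias at most $1/N$.

Let $F^\circ\in\mathcal F$ be the assumed approximation. Write $\|\cdot\|_N$ and $\|\cdot\|$ for the empirical and population $L^2$ norms. Optimality of the least-squares fit gives
$$\|\tilde Q-F^\circ\|_N\le2\|\bar Y-F^\circ\|_N+2Z,\qquad Z=\max_{F\in\mathcal F}\frac{|\langle\xi,F-F^\circ\rangle_N|}{\|F-F^\circ\|_N},$$
with $0/0=0$. A union bound gives $\mathbb EZ^2=O(B^2\log(2|\mathcal F|)/N)$.

For a random variable $X\in[0,4B^2]$, we have $\mathbb E\exp(-X/(4B^2))\le\exp(-\mathbb EX/(8B^2))$. Apply this to $(F-F^\circ)^2$, multiply over the samples, and sum over $F$. Jensen's inequality yields
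$$\mathbb E\max_{F\in\mathcal F}\big(\|F-F^\circ\|^2-2\|F-F^\circ\|_N^2\big)\le\frac{8B^2\log|\mathcal F|}N .$$
Together, these bounds establish Assumption 2 with
$$\varsigma^2=O\Big(\frac1{P^2}+\frac{B^2\log(2|\mathcal F|)}N\Big)=O(B^2/P).$$

Choose $\tau=\Delta/(CmH\log(CmH/(\sigma\Delta)))$ with a large absolute constant $C$. Then $2\tau H\Lambda\le\Delta/3$, and $\mathcal K$ is polynomially bounded. A polynomially large $P$ makes each of the other two terms in Theorem 2 at most $\Delta/3$. ∎

### B.6 Proof of Theorem 4

All critics have the form $c(a)+L(\bar a-y)_+$ with $y\ge0$ and $L\in\{2,4\}$. They are convex and belong to $\mathcal C$. They are exact below the threshold $y$, and their error is at most $L$ above it.

Let $S(y)=\pi_0(\bar a\ge y)$. The density $\pi_0$ is log-concave, and marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $S$ is log-concave. Symmetry gives $S(0)=1/2$, and Hoeffding's inequality gives $S(z)\le e^{-mz^2/2}$ for $z\ge0$.

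Suppose $p/\pi_0$ is a function of $\bar a$ that is nonincreasing on $[y,1]$, where $0\le y<1$. Conditioned on $\bar a\ge y$, the variable $\bar a$ is stochastically smaller under $p$ than under $\pi_0$. Therefore
$$p(\bar a>y+z)\le\frac{S(y+z)}{S(y)}\le\frac{S(z)}{S(0)}\le2e^{-mz^2/2}.\tag{13}$$
For $y\ge1$, the probability on the left is zero.

**Part (a).** Rescale so that $\beta_0=1$, and put $\Sigma_k=\sum_{t<k}\beta_t$ and $z=\sqrt{2\log(8/\varsigma^2)/m}$. Let $j_0=0$ and $j_k=1+\lfloor\log_2\Sigma_k\rfloor$ for $k\ge1$. Use $L=2$ and the thresholds $y_k=(j_k+1)z$.

Fix $k\ge1$. The indices $t$ with $j_t<j_k$ are exactly those with $\Sigma_t<2^{j_k-1}$. They precede $k$, and their total weight is at least $2^{j_k-1}>\Sigma_k/2$. Their thresholds are at most $y_k-z$. Hence $\sum_{t<k}\beta_t\tilde Q_t$ is nondecreasing in $\bar a$ above $y_k-z$.

By (13), $\pi_k(\bar a>y_k)\le\varsigma^2/4$. This also holds for $k=0$. The mean squared error is thus at most $\varsigma^2$, and
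$$J(\pi_k)\ge1-y_k-\varsigma^2/4\ge\tfrac34-(2+\log_2\Sigma_k)z\qquad(k\ge1).$$

**Part (b).** Use $L=2$ and $y=1/2$ at every iteration. Each accumulated critic is nondecreasing above $1/2$. By the first inequality in (13) and log-concavity,
$$\pi_k(\bar a>\tfrac12+z)\le\Big(\frac{S(1/2)}{S(0)}\Big)^{2z}\le(2e^{-m/8})^{2z}\le e^{-mz/8}.$$
Integrating this tail bounds the mean squared error by $512/m^2\le\varsigma^2$. It also gives $\mathbb E_{\pi_k}\bar a\le1/2+8/m\le3/4$.

**Part (c).** Put $z=\sqrt{2\log(16/\varsigma^2)/m}$, $Y_{-1}=0$, and
$$Y_j=\sigma_0z\sum_{i=0}^j2^{-0.3i}\le6\sigma_0z .$$
Use $L=4$ and the threshold $Y_j$ throughout the block $2^j\le k+1<2^{j+1}$. By symmetry and strict convexity, $a^{(k)}=x_k\mathbf 1$ for a scalar $x_k$. The objective decreases along this line on $[-1,0]$, so $x_k\ge0$.

For $k$ in block $j\ge1$, the critics from earlier blocks have total weight $(2^j-1)2^{j-1}$. This is at least a quarter of the accumulated weight $k(k+1)/2$. The objective defining $a^{(k)}$ is therefore increasing along the line above $Y_{j-1}$, so $x_k\le Y_{j-1}$. The same bound holds for $k=0$.

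Since $x_k\ge0$, the coordinate mean of the clipped noisy action has expectation at most $x_k$. It is also $\sigma_02^{-0.3j}/\sqrt m$-Lipschitz in the standardized noise. By Gaussian concentration, it exceeds $Y_j$ with probability at most $e^{-mz^2/2}=\varsigma^2/16$. The on-policy mean squared error is thus at most $\varsigma^2$. Finally, $c(a^{(k)})=1-x_k\ge1-6\sigma_0z$. ∎
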